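\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Q}{\mathcal Q}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Self-Triggered Consensus within One Quantization Step\\ on Directed Graphs with a Spanning Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single integrators that broadcast quantized states at asynchronous times are considered on a fixed directed graph with a spanning tree. For a uniform rounding quantizer, the disagreement is proved to fall in finite time to one quantization step, which is the best possible bound. It suffices that each inter-event time, multiplied by the in-degree, lies between $\delta>0$ and $1-\delta-\eps$, where $\eps$ is the agent's last rounding error measured in steps. A corresponding result holds for all nearest-point quantizers. The boundary $1-\eps$ is exact: if a continuous upper limit, at least twice the lower one, reaches it at a single point, then a directed cycle of $n$ agents can sustain a disagreement of order $n$ steps. For the rule of Yi, Wei and Johansson, which omits $\eps$, the worst-case consensus constant over all quantizers with bounded error is shown to be of order $n/\delta$.
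\end{abstract}

\section{INTRODUCTION}

Agents that seek consensus over a digital network exchange rounded values, and do so only at isolated instants. Rounding alone prevents exact agreement, because agents in a common quantization cell cannot tell their states apart. The question is how much more accuracy is lost through sampling, and whether this loss grows with the network.

Quantization was combined with event-triggered communication in \cite{Garcia}; see also the survey \cite{Nowzari}. Our starting point is the main theorem of Yi, Wei and Johansson \cite[Theorem 2]{YWJ}. There the graph has a spanning tree, the quantization error is at most $\delta_u$, and an agent of in-degree $l_{ii}$ waits between $\delta_i/l_{ii}$ and $(1-\delta_i)/l_{ii}$ before its next broadcast. The states then converge exponentially to the set where they differ by at most $C_2\delta_u$. The constant $C_2$ depends on the network and is not made explicit, and a more precise description of this set is listed as an open direction.

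Accuracy independent of the network is known in two related settings. The first is continuous communication. Generalized solutions approach a single quantization cell on symmetric graphs \cite{Ceragioli} and on digraphs with a spanning tree \cite{Frasca12,Wei}, but they may slide along discontinuities, which amounts to infinitely fast transmission. The second is synchronous iteration on undirected graphs. The general bounds of \cite{Frasca09} for the synchronous iteration depend on the spectrum. El Chamie, Liu and Ba\c{s}ar \cite{ElChamie} proved that it ends in quantized consensus or in a small cycle when the weights are symmetric and rational and the self-weights exceed $1/2$. Berenbrink et al.\ \cite{Berenbrink} obtained a constant number of steps, with a convergence time, for load balancing under a similar condition. These two results are the closest to ours. Exact agreement can be had by changing the protocol, with zooming quantizers \cite{Carli,Wakaiki} or additional variables \cite{Rikos}. Here the static quantizer and the control law of \cite{YWJ} are kept.

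We prove three results for fixed digraphs with a spanning tree and asynchronous triggering. Firstly, if the quantizer rounds to the nearest level and each agent subtracts its relative rounding error from the upper limit of \cite{YWJ}, then the uniform quantizer gives the optimal constant $C_2=2$ in finite time, for all weights and any number of agents. The theorem also covers logarithmic quantizers, which \cite{YWJ} excludes. Secondly, for the uniform quantizer and rules whose upper limit is a continuous function of the rounding error, at least twice the lower limit, we determine exactly which rules have an accuracy independent of the network. Thirdly, with the rule and the quantizers of \cite{YWJ} unchanged, the best constant valid for all $n$-agent networks lies between $(n-1)/(4\delta)$ and $8n/\delta$, where $\delta=\min_i\delta_i$.

Section \ref{sec2} collects the preliminaries. Section \ref{sec3} contains the first two results and Section \ref{sec4} the third. Examples follow in Section \ref{sec5} and conclusions in Section \ref{sec6}.

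\section{PRELIMINARIES}\label{sec2}

We write $a^+=\max\{a,0\}$ and $d(x)=\max_ix_i-\min_ix_i$. The unit point mass at $s\in\mathbb R$ is denoted by $[s]$.

\subsection{Algebraic Graph Theory}

The agents are $v_i$, $i\in\mathcal I=\{1,\dots,n\}$, with $n\ge2$. The weight $a_{ij}\ge0$ is positive when $v_i$ receives from $v_j$, and $a_{ii}=0$. The Laplacian $L$ has entries $l_{ii}=\sum_ja_{ij}$ and $l_{ij}=-a_{ij}$ for $j\ne i$, and $L_{max}=\max_il_{ii}$.

A \emph{root} is an agent from which every agent can be reached, so the graph has a spanning tree exactly when it has a root. The roots form a strongly connected subgraph, and their in-neighbors are roots. Hence there is a probability vector $\xi$ with $\xi^\top L=0$ that is positive exactly on the roots. Let $\xi_{min}$ be its least positive entry.

\begin{lemma}\label{maxp}
Suppose that every agent can be reached from $\mathcal J\subseteq\mathcal I$. If $(Lw)_i\le0$ for all $i\notin\mathcal J$, then $w$ attains its maximum on $\mathcal J$.
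\end{lemma}
\begin{proof}
If the maximum is attained at $i\notin\mathcal J$, it is attained at all in-neighbors of $v_i$. Follow a path backwards to $\mathcal J$.
\end{proof}

By Lemma \ref{maxp}, for each root $v_j$ the equations $H_{jj}=0$ and $\sum_kl_{ik}H_{kj}=1$, $i\ne j$, have a unique solution, and it is nonnegative. These are the mean hitting times of the Markov chain with generator $-L$. Let $H$ be the largest $H_{ij}$ over all $i$ and all roots $v_j$, and let $\Lambda=HL_{max}$. For $X\ge0$ and a root $v_j$, Lemma \ref{maxp} applied to $(w_i-XH_{ij})_i$ gives
\begin{equation}\label{hit}
Lw\le X\mathbf 1\ \Longrightarrow\ w_i\le w_j+HX\quad\text{for all }i.
\end{equation}
If $l_{ii}>0$, there is a root $v_j\neq v_i$, and then $l_{ii}H_{ij}\ge1$. Thus $1/l_{ii}\le H$ and $\Lambda\ge1$.

\subsection{Nearest-Point Quantizers}

Let $\Q\subseteq\mathbb R$ be a nonempty closed set of levels. For $a$ in its convex hull, let $a\dn$ be the largest level not above $a$, and $a\up$ the smallest level not below $a$.

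\begin{definition}
A \emph{nearest-point quantizer} is a function $q$ that maps each such $a$ to a closest level, with ties resolved in any fixed way. Its \emph{relative error} is $\eps(a)=|q(a)-a|/(a\up-a\dn)\le1/2$, with $\eps(a)=0$ for $a\in\Q$. It is \emph{$\kappa$-regular}, $\kappa\ge1$, if $|a-c|\le\kappa|q(a)-c|$ for all $a$ and all $c\in\Q\setminus\{q(a)\}$.
\end{definition}

Such a quantizer is nondecreasing and fixes every level. The \emph{uniform rounding quantizer}, for which $\Q$ is a translate of $2\delta_u\mathbb Z$, is $3/2$-regular. The logarithmic quantizer, with $\Q=\{0\}\cup\{\pm\varrho^k:k\in\mathbb Z\}$ and $\varrho>1$, is $(1+\varrho/2)$-regular. Exact communication is the $1$-regular case $\Q=\mathbb R$.

Let $\mu_a$ be the probability measure on $\{a\dn,a\up\}$ with mean $a$. It gives mass $1-\eps(a)$ to $q(a)$.

\begin{lemma}\label{cvx}
If $\nu$ is a finitely supported probability measure on $\Q$ with mean $a$, then $\int\phi\,d\mu_a\le\int\phi\,d\nu$ for every convex $\phi:\mathbb R\to\mathbb R$.
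\end{lemma}
\begin{proof}
For $a\in\Q$ this is Jensen's inequality. Otherwise, the affine function that agrees with $\phi$ at $a\dn$ and $a\up$ is at most $\phi$ on $\Q$, and it has the same integral under both measures.
\end{proof}

\section{Self-Triggered Control with Nearest-Point Quantizers}\label{sec3}

Agent $v_i$ triggers at times $0=t^i_1<t^i_2<\cdots$. On $[t^i_k,t^i_{k+1})$ its \emph{sample} is $y_i(t)=x_i(t^i_k)$, and it \emph{holds} the broadcast value $p_i(t)=q(y_i(t))$. As in \cite{YWJ}, the closed loop is
\begin{equation}\label{sys}
\dot x_i(t)=\sum_ja_{ij}\big(p_j(t)-p_i(t)\big),\quad i\in\mathcal I.
\end{equation}
The weighted average $\alpha=\xi^\top x(t)$ is constant. Denote the normalized inter-event times by $h^i_k=l_{ii}(t^i_{k+1}-t^i_k)$.

All triggering rules below concern only the agents with $l_{ii}>0$. An agent with $l_{ii}=0$ never moves, so its triggering times have no effect. For notational convenience we let it trigger with period $\delta/L_{max}$. Every rule has a positive lower limit, so Zeno behavior is excluded, and the triggering times determine a unique piecewise linear trajectory.

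\subsection{A Rule with Optimal Accuracy}

\begin{theorem}\label{thm1}
Assume that the graph has a spanning tree, $q$ is a nearest-point quantizer, and the initial states lie in the convex hull of $\Q$. Let $\delta\in(0,\frac14]$, and let the agents choose any triggering times with
\begin{equation}\label{rule}
\delta\le h^i_k\le1-\delta-\eps\big(x_i(t^i_k)\big).
\end{equation}
Put $J=[\alpha\dn,\alpha\up]$ and $T_*=n^2\Lambda^3H/(\xi_{min}\delta^4)$.

(i) The distance from each $p_i(t)$ to $J$ tends to zero. If $q$ is $\kappa$-regular, this distance is at most $4d(x(0))2^{-t/\tau}$, where $\tau=2000(\kappa+1)^3T_*$.

(ii) If $\alpha\dn$ and $\alpha\up$ are isolated points of $\Q$, then from some finite time on, either all agents are at rest and hold the same value, or all states stay in $J$.

(iii) For the uniform rounding quantizer, with $\kappa=3/2$,
\[
d(x(t))\le2\delta_u\quad\text{for all }t\ge\tau\log_2\Big(2+\frac{4d(x(0))}{\delta_u}\Big).
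\]
\end{theorem}

The proof tracks the excess $(s-\gamma)^+$ over each threshold $\gamma$. This device is classical for monotone difference schemes \cite{CM}, and threshold potentials were combined with time averages for synchronous load balancing in \cite{Berenbrink}. We apply it to a measure that represents the state between two triggers.

\begin{proof}
The hypotheses are invariant under the reflection $x\mapsto-x$, so each upper estimate below has a lower counterpart. Every inter-event interval has length in $[\delta/L_{max},H)$.

(a) \emph{Representation by measures.} For $t\in[t^i_k,t^i_{k+1})$ define
\begin{equation}\label{nu}
\nu_i(t)=\mu_{y_i(t)}+\int_{t^i_k}^t\sum_ja_{ij}\big([p_j(s)]-[p_i(s)]\big)ds.
\end{equation}
This measure has finite support in $\Q$, total mass one and mean $x_i(t)$. Mass is removed only at $p_i(t)$. The initial mass there is $1-\eps(y_i(t))$, and at most $h^i_k$ is removed. By (\ref{rule}), $\nu_i(t)$ is a probability measure with
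\begin{equation}\label{atom}
\nu_i(t)\ge\delta\,[p_i(t)],\qquad\nu_i(t)\ge\delta\,\mu_{y_i(t)}.
\end{equation}
By induction over the triggering times, all supports, and hence all states, stay between $(\min_ix_i(0))\dn$ and $(\max_ix_i(0))\up$.

For $\gamma\in\mathbb R$ let
\begin{align*}
S^\gamma_i(t)&=\int(s-\gamma)^+\,\nu_i(t)(ds),\\
N^\gamma_i(t,t')&=\int_t^{t'}(p_i(s)-\gamma)^+ds.
\end{align*}
At a trigger of $v_i$, the measure $\nu_i$ is replaced by $\mu_{x_i}$. By Lemma \ref{cvx}, $S^\gamma_i$ can only jump downwards. Let $D^\gamma_i(t,t')\ge0$ be the total size of these jumps in $(t,t']$. From (\ref{nu}),
\begin{equation}\label{bal}
S^\gamma(t')-S^\gamma(t)=-LN^\gamma(t,t')-D^\gamma(t,t').
\end{equation}

(b) \emph{Persistence of high values.} Because of asynchrony, $\max_ip_i(t)$ need not be monotone. The following fact replaces monotonicity.

\begin{lemma}\label{trap}
If $p_j(s)\le\gamma$ for all $j$ and all $s\in[t-H,t]\cap[0,\infty)$, where $t\ge0$, then the same holds for all $s\ge t$.
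\end{lemma}

To see this, replace $\gamma$ by the largest value held in that window, so that $\gamma\in\Q$. Suppose that $t^i_{k+1}>t$ is the first later time at which a larger value is sent. On $[t^i_k,t^i_{k+1})$ all agents hold values at most $\gamma$. If $p_i=\gamma$ there, then $x_i$ does not increase. If $p_i<\gamma$, then $y_i<\gamma$, so $\nu_i$ is supported in $(-\infty,\gamma]$ and $x_i\le\gamma$. In both cases $q(x_i(t^i_{k+1}))\le\gamma$, a contradiction.

We use Lemma \ref{trap} in the following form.

\smallskip
\noindent(P) If a value above $\gamma$ is held at time $t_1$, then every interval of length $3H$ in $[0,t_1]$ contains a subinterval of length $\delta/L_{max}$ on which some agent holds a value above $\gamma$.
\smallskip

Indeed, such a value is held at some time in the middle third, and the corresponding inter-event interval is shorter than $H$.

(c) \emph{Decay of high values.} Let $c=\alpha\up$.

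\begin{lemma}\label{desc}
Let $0<Y\le X$, and suppose that $S^c_i(t)\le X$ for all $i$ and all $t\ge t_0$. Then $p_i(t)\le c+Y$ for all $i$ and all $t\ge t_0+203(X/Y)^3T_*$.
\end{lemma}

Put $r=X/Y$, $\omega=n\Lambda r/\delta\ge8$, $m=\lceil2\omega\rceil$ and $\gamma_0=c+Y/2$. Note that $3m+2\le7\omega$. Suppose that a value above $c+Y$ is held at time $t_1\ge t_0$. Consider a window $[t,t'']\subseteq[t_0,t_1]$, where $t'=t+3mH$ and $t''=t'+H$.

\emph{Step 1: every root holds a value above $\gamma_0$ at some time in $(t,t')$.} By (P),
\[
\sum_iN^{\gamma_0}_i(t,t')>m\,\frac{\delta}{L_{max}}\,\frac Y2\ge nHX,
\]
so some entry exceeds $HX$. By (\ref{bal}), $LN^{\gamma_0}(t,t')\le S^{\gamma_0}(t)\le X\mathbf 1$. Now (\ref{hit}) gives $N^{\gamma_0}_j(t,t')>0$ for every root $v_j$.

\emph{Step 2: some root has a sample at most $c$ at some time in $[t',t'']$.} Otherwise all roots hold values at least $c$ throughout $[t',t'']$. Each root $v_j$ triggers in this interval and listens only to roots. Since $c\in\Q$, the measure $\nu_j(t'')$ is then supported in $[c,\infty)$. By (\ref{atom}),
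\[
x_j(t'')-c\ge\delta\big(y_j(t'')-c\big)>0
\]
for every root. This contradicts $\xi^\top x=\alpha\le c$.

\emph{Step 3: the descent of this root forces jumps.} Let $v_j$ be the root from Step 2, and write $P_k=q(x_j(t^j_k))$. There are $k_0<k_1$ with
\[
P_{k_0}>\gamma_0,\quad x_j(t^j_{k_1})\le c,\quad t<t^j_{k_0+1}\le t^j_{k_1}\le t''.
\]
The lower limit on the inter-event times gives
\[
K:=k_1-k_0\le(3m+1)\Lambda/\delta+1\le7\omega\Lambda/\delta.
\]
For $\gamma\in(c,\gamma_0)$, let $k(\gamma)$ be the last $k\in\{k_0,\dots,k_1-1\}$ with $P_k>\gamma$. Just before $t^j_{k(\gamma)+1}$ we have $S^\gamma_j\ge\delta(P_{k(\gamma)}-\gamma)$ by (\ref{atom}). From then until $t^j_{k_1}$ we have $p_j\le\gamma$, so $S^\gamma_j$ does not decrease between its jumps. Finally, $S^\gamma_j(t^j_{k_1})=0$. Hence
\[
D^\gamma_j(t,t'')\ge\delta\big(P_{k(\gamma)}-\gamma\big).
\]
The set $\{\gamma:k(\gamma)=k\}$ is an interval below $P_k$, of length $\ell_k$ say, and these $K$ lengths sum to $Y/2$. By the Cauchy--Schwarz inequality,
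\begin{align}
\int_c^{\gamma_0}\xi^\top D^\gamma(t,t'')\,d\gamma
&\ge\xi_{min}\delta\sum_k\frac{\ell_k^2}{2}\nonumber\\
&\ge\frac{\xi_{min}\delta Y^2}{8K}\ge\frac{\xi_{min}\delta^2Y^2}{56\,\omega\Lambda}.\label{loss}
\end{align}

\emph{Step 4: counting windows.} Multiplying (\ref{bal}) by $\xi^\top$ gives $\xi^\top D^\gamma(t_0,t_1)\le X$ for $\gamma\ge c$. The left-hand sides of (\ref{loss}) for consecutive windows therefore sum to at most $XY/2$. So at most $28\omega\Lambda r/(\xi_{min}\delta^2)$ windows fit into $[t_0,t_1]$. Each has length at most $7\omega H$, whence
\[
t_1-t_0<\frac{29\,\omega\Lambda r}{\xi_{min}\delta^2}\,7\omega H=203\,r^3T_*.
\]
This proves Lemma \ref{desc}.

(d) \emph{Proof of (i).} By (a), $S^c$ is bounded. Lemma \ref{desc} with arbitrarily small $Y$ gives $\limsup_tp_i(t)\le\alpha\up$, and reflection gives $\liminf_tp_i(t)\ge\alpha\dn$.

Now let $q$ be $\kappa$-regular, and put
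\[
R(t)=\sup_{s\ge t}\max_i\,(p_i(s)-c)^+.
\]
If $q(a)>c$, then $q(a)-c\le2(a-c)$. Thus Lemma \ref{trap} at $t=0$ gives $R(0)\le2d(x(0))$.

Suppose that $R=R(t)>0$. Then $c+R\in\Q$, because $\Q$ is closed. For $s\ge t$ we have $y_i(s)-c\le\kappa R$: this follows from regularity if $p_i(s)>c$, and from $y_i(s)<c+R$ otherwise. Since $c\in\Q$, we also have $\int(a-c)^+\mu_y(da)=(y-c)^+$. Hence (\ref{nu}) gives $S^c_i(s)\le(\kappa+1)R$ for $s\ge t+H$.

Apply Lemma \ref{desc} with $X=(\kappa+1)R$ and $Y=R/2$. As $H+1624(\kappa+1)^3T_*\le\tau$, we get $R(t+\tau)\le R(t)/2$. Iteration and reflection prove (i).

(e) \emph{Proof of (ii) and (iii).} By (i), there is a time $t_2$ from which only $\alpha\dn$ and $\alpha\up$ are held. If they coincide, the first alternative of (ii) holds. Otherwise let $g=\alpha\up-\alpha\dn$, and consider an inter-event interval of $v_i$ that starts at or after $t_2$.

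If $p_i=\alpha\dn$ on this interval, then $x_i$ is nondecreasing. It stays at most $\alpha\up$, since $\nu_i$ is supported in $(-\infty,\alpha\up]$. Therefore $x_i$ remains in $J$ if it starts there. If the held value changes at the end of the interval, then $x_i$ has reached the midpoint of $J$, so it ends in $J$. The case $p_i=\alpha\up$ is symmetric. Thus an agent that changes its value after $t_3=t_2+H$ stays in $J$ from then on.

Let $B$ be the length of an interval that contains all states for $t\ge t_3$, and put
\[
m=\lfloor2n\Lambda B/(\delta g)\rfloor+1,\qquad t_4=t_3+3mH.
\]
If only one value is held on $[t_4,\infty)$, the first alternative holds. Otherwise (P) shows that $N=N^{\alpha\dn}(t_3,t_4)$ has an entry of size at least $m\delta g/(nL_{max})>2HB$. On the other hand $LN=x(t_3)-x(t_4)$, so (\ref{hit}) applied to $N$ and to $-N$ gives $d(N)\le2HB$. All entries of $N$ are therefore positive, that is, every agent holds $\alpha\up$ at some time in $[t_3,t_4]$. By reflection it also holds $\alpha\dn$ there. So all states lie in $J$ from $t_4$ on, and (ii) is proved.

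For the uniform quantizer, (i) permits the choice $t_2=\tau\log_2(1+2d(x(0))/\delta_u)$. From $t_3$ on the states are within $\delta_u$ of $J$, so we may take $B=2g$. Then $t_4-t_2\le13n\Lambda H/\delta\le\tau$. In the first alternative the states are constant and are sampled again, so they lie in one quantization cell. In the second they lie in $J$. Both sets have length at most $2\delta_u$, which proves (iii).
\end{proof}

\begin{remark}
The constant $2$ cannot be lowered on any graph by any triggering rule, because every configuration inside one cell is an equilibrium. To apply (\ref{rule}), an agent needs only its in-degree and its own sample. The state-independent rule $\delta\le h^i_k\le\frac12-\delta$ is a special case.
\end{remark}

\begin{remark}
Let $W$ be a stochastic matrix with all $w_{ii}>1/2$ whose graph has a spanning tree. With $L=I-W$ and integer triggering times, Theorem \ref{thm1} shows that
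\[
x(k+1)=x(k)+(W-I)q(x(k))
\]
reaches a disagreement of at most one uniform step, and it bounds the time. The symmetry and rationality assumed in \cite{ElChamie} are not needed for this conclusion. Truncation is covered too, since it differs by a constant from rounding to a shifted lattice, and constants cancel in (\ref{sys}).
\end{remark}

\subsection{The Exact Condition on the Rule}

We now ask which other upper limits could replace the one in (\ref{rule}). There is no regime between the optimal accuracy and an error that grows at least linearly in $n$.

\begin{theorem}\label{thm2}
Let $q$ be the uniform rounding quantizer, let $\delta\in(0,\frac14]$, and let $F:[0,\frac12]\to[2\delta,\infty)$ be continuous. Consider the rule
\begin{equation}\label{ruleF}
\delta\le h^i_k\le F\big(\eps(x_i(t^i_k))\big).
\end{equation}

(i) If $F(\eps)<1-\eps$ for all $\eps\in[0,\frac12]$, then on every graph with a spanning tree, every trajectory satisfies $d(x(t))\le2\delta_u$ from some finite time on.

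(ii) Otherwise, for every $n\ge4$, the directed $n$-cycle with unit weights has a trajectory that obeys (\ref{ruleF}) and satisfies $d(x(t))\ge2(\lfloor n/4\rfloor-2)\delta_u$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Part (i) is Theorem \ref{thm1} with $\delta$ replaced by the smaller of $\delta$ and $\min_\eps(1-\eps-F(\eps))>0$. For (ii), normalize to $\Q=\mathbb Z$. Indices are taken modulo $n$, and $v_i$ listens to $v_{i-1}$. We construct a wave that travels around the cycle forever.

(a) \emph{Parameters.} Let $F(\eps^*)\ge1-\eps^*$. For numbers $\eps_k\in[0,\frac12)$, $k\ge1$, put
\[
h_k=\min\{F(\eps_k),1-\eps_k\},\qquad\eta_k=1-\eps_k-h_k\ge0.
\]
If $\eps^*<\frac12$, take $\eps_k=\eps^*$, so that $\eta_k=0$. If $\eps^*=\frac12$, use continuity to choose $\eps_k\in[\frac14,\frac12)$ with $(n+1)\sum_k\eta_k\le\frac14$. In both cases $h_k\ge2\delta$, and $\eta_l\le\eps_k$ for all $k,l$.

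Choose integers $P_i$ that climb from $0$ to $\lfloor n/4\rfloor$ and return to $0$ around the cycle, in unit steps, with every plateau of length at least two. Let $\sigma_{ik}=P_{i-k}-P_{i-k+1}$, and call $v_i$ \emph{active in round $k\ge1$} if $\sigma_{ik}\ne0$. An agent is never active in two consecutive rounds, and is active at least once in any $n$ consecutive rounds. Moreover, $\sigma_{ik}=\sigma_{i-1,k-1}$.

(b) \emph{Triggering times.} Let $e_{ik}=-\sigma_{il}\eta_l$, where $l$ is the last active round of $v_i$ before $k$, and let $e_{ik}=0$ if there is none. For active agents define $s_{i1}=h_1$ and
\[
s_{ik}=s_{i-1,k-1}+1-\eta_k-\sigma_{ik}e_{ik},\qquad k\ge2.
\]
Each $\eta_l$ enters this recursion in at most $n+1$ rounds, so
\begin{equation}\label{rounds}
|s_{ik}-h_1-(k-1)|\le\tfrac14.
\end{equation}
Hence the times $s_{ik}$ of different rounds are ordered and at least $\frac12$ apart.

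In each of its active rounds, let $v_i$ trigger at $s_{ik}-h_k$ and next at $s_{ik}$. For $k=1$ the first of these times is $0$. For $k\ge2$,
\[
s_{ik}-h_k=s_{i-1,k-1}+\eps_k-\sigma_{ik}e_{ik}\ge s_{i-1,k-1}.
\]
Every remaining gap in the schedule of $v_i$, including a gap that begins at time $0$, thus has length at least $\min\{\frac12,h_1\}\ge2\delta$. Divide it into inter-event intervals with lengths in $[\delta,2\delta]$. These obey (\ref{ruleF}) whatever the state is.

(c) \emph{The trajectory.} Let $x_i(0)=P_i+\sigma_{i1}\eps_1$. We claim that $p_i$ changes exactly at the times $s_{ik}$, from $P_{i-k+1}$ to $P_{i-k}$, and that $x_i(s_{ik})=P_{i-k}-\sigma_{ik}\eta_k$. This is immediate in round $1$, and we proceed by induction in time.

Let $v_i$ be active in round $k\ge2$. From its previous change, or from time $0$, until $s_{i-1,k-1}$ it holds the same value as $v_{i-1}$ and rests at $P_{i-k+1}+e_{ik}$. It then moves with velocity $\sigma_{ik}$ and reaches $P_{i-k+1}+\sigma_{ik}\eps_k$ at time $s_{ik}-h_k$. Up to this time its distance from $P_{i-k+1}$ is less than $\frac12$, so no trigger changes its value.

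Its relative error is now $\eps_k$, and (\ref{ruleF}) permits the wait $h_k$. By (\ref{rounds}), $v_{i-1}$ does not change again before $s_{ik}$. So $v_i$ arrives at $P_{i-k}-\sigma_{ik}\eta_k$ and sends $P_{i-k}$, as claimed.

At any time at most one round of changes is partly completed. Since the top and bottom plateaus have length at least two, both $0$ and $\lfloor n/4\rfloor$ are always held. Together with $|x_i-p_i|\le1$, this gives $d(x(t))\ge\lfloor n/4\rfloor-2$.
\end{proof}

\begin{remark}
A constant upper limit $F\equiv\bar h\ge2\delta$ gives an accuracy independent of the network if and only if $\bar h<1/2$. Under asynchronous triggering the value $1/2$ itself already fails.
\end{remark}

\section{Self-Triggered Control with General Quantizers}\label{sec4}

In this section the rule of \cite{YWJ} is left unchanged, and $q:\mathbb R\to\mathbb R$ is any function with
\begin{equation}\label{bdd}
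|q(a)-a|\le\delta_u\quad\text{for all }a.
\end{equation}

\begin{theorem}\label{thm3}
Assume that the graph has a spanning tree, that (\ref{bdd}) holds, and that $\delta\le h^i_k\le1-\delta$ with $\delta\in(0,\frac12)$. Let $z$ be the trajectory with the same initial state and triggering times, but with exact communication. Then
\begin{equation}\label{track}
\max_i|x_i(t)-z_i(t)|\le4n\delta_u/\delta\quad\text{for all }t\ge0,
\end{equation}
and $x(t)$ converges exponentially to $\{x:d(x)\le8n\delta_u/\delta\}$.

Conversely, for all $n\ge2$ and $\delta\in(0,\frac12)$, the directed cycle with the uniform rounding quantizer has a trajectory with synchronous triggers, $\delta<h^i_k<1-\delta$, and $\limsup_td(x(t))\ge(n-1)\delta_u/(4\delta)$.
\end{theorem}

Bounding accumulated rounding errors by the variation of the exact dynamics is a known approach for synchronous iterations \cite{RSW,Frasca09,Berenbrink}. The work below is to bound this variation for asynchronous triggers and independently of the weights.

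\begin{proof}
(a) \emph{The adjoint system.} Fix $T>0$ and $o\in\mathcal I$. The triggering times of $v_i$, together with $T$, partition $[0,T]$ into intervals whose lengths, multiplied by $l_{ii}$, are at most $1-\delta$. For a vector function $w$, let $\hat w_i(t)$ and $\check w_i(t)$ be the values of $w_i$ at the left and right ends of the interval of $v_i$ that contains $t$. Set $\hat w_i(T)=w_i(T)$.

The difference $w=x-z$ satisfies $w(0)=0$ and $\dot w=-L(\hat w+e)$. Here $e_i=p_i-y_i$ is constant on the intervals of $v_i$, and $|e_i|\le\delta_u$. With $e$ and the partitions held fixed, $w(T)$ is a polynomial in the weights. We may therefore add $\eta>0$ to every $a_{ij}$, $i\ne j$, replace $\delta$ by $\delta-n\eta T$, and let $\eta\to0$ at the end. So assume that all these weights, and hence all $\xi_i$, are positive.

Solve $\dot\rho=L^\top\check\rho$ backwards, with $\rho(T)$ the $o$-th unit vector. Over each interval of $v_i$, the increment of $\rho_iw_i$ equals the integral of $\check\rho_i\dot w_i+\hat w_i\dot\rho_i$. Summing gives
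\begin{equation}\label{dual}
w_o(T)=-\int_0^Te^\top\dot\rho\,dt.
\end{equation}
Put $f_i(s)=\rho_i(T-s)/\xi_i$ and $b_{ij}=\xi_ja_{ji}/\xi_i$, and use the reflected partitions from now on. Then
\begin{equation}\label{rev}
\dot f_i=\sum_jb_{ij}(\hat f_j-\hat f_i),
\end{equation}
where $\sum_jb_{ij}=l_{ii}$ and $\sum_i\xi_ib_{ij}=\xi_jl_{jj}$.

For a right-continuous step function $\varphi$, let $V(\varphi)$ be $|\varphi(0)|$ plus the sum of the absolute jumps in $(0,T]$. Put $V_i=V(\hat f_i)$. By (\ref{dual}), $|w_o(T)|\le\delta_u\sum_i\xi_iV_i$.

(b) \emph{Removing the agents of small variation.} Fix $\theta>0$ and let $U=\{i:V_i>\theta\}$. Let $g$ vanish outside $U$ and solve (\ref{rev}) on $U$ with $g_i(0)=f_i(0)$. Put $\psi=f-g$. For $i\in U$ we have $\psi_i(0)=0$ and
\[
\dot\psi_i=l_{ii}(\beta_i-\hat\psi_i),\qquad\beta_i=l_{ii}^{-1}\sum_jb_{ij}\hat\psi_j.
\]
The map $\beta_i\mapsto\hat\psi_i$ is linear. It sends a unit step, starting at any time, to a nondecreasing function with values in $[0,1]$, because the normalized interval lengths are at most one. Decomposing $\beta_i$ into steps gives
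\[
l_{ii}V(\hat\psi_i)\le\sum_jb_{ij}V(\hat\psi_j),\qquad i\in U.
\]
Outside $U$ we have $V(\hat\psi_j)=V_j\le\theta$. By Lemma \ref{maxp}, $V(\hat\psi_i)\le\theta$ for all $i$; if $U=\mathcal I$, this holds because $\psi=0$. Thus
\begin{equation}\label{low}
V(\hat g_i)\ge V_i-\theta,\qquad i\in U.
\end{equation}

(c) \emph{A potential for $g$.} For $i\in U$ define $\nu_i$ as in (\ref{nu}), with $\Q=\mathbb R$, weights $b_{ij}$ and held values $\hat g_j$. It is a probability measure on $[0,\infty)$ with mean $g_i$ and with mass at least $\delta$ at $\hat g_i$. Let
\[
M=\sum_{i\in U}\xi_i\nu_i,\qquad G=\iint\max\{a,a'\}\,M(da)M(da').
\]
Between partition points,
\[
\dot M=\sum_{j\in U}\Big(\sum_{i\notin U}\xi_ib_{ij}\Big)\big([0]-[\hat g_j]\big).
\]
Mass thus moves only to $0$, and $G$ does not increase.

At a partition point of $v_i$, the measure $\nu_i$ is replaced by the point mass at its mean $\bar a$. Simultaneous replacements are performed one at a time. By Jensen's inequality, the terms of $G$ that pair $\nu_i$ with $\nu_j$, $j\ne i$, do not increase. If $a_0$ is the value held before, the term that pairs $\nu_i$ with itself drops by
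\[
\frac{\xi_i^2}{2}\iint|a-a'|\,d\nu_i\,d\nu_i\ge\xi_i^2\delta\int|a-a_0|\,d\nu_i\ge\xi_i^2\delta|\bar a-a_0|.
\]
If $o\in U$, then $G(0)=2\sum_{i\in U}\xi_i-\xi_o$ and $\sum_i\xi_i^2g_i(0)=\xi_o$. If $o\notin U$, then $g=0$. Since $G\ge0$, in both cases
\begin{equation}\label{upp}
\delta\sum_{i\in U}\xi_i^2V(\hat g_i)\le2\sum_{i\in U}\xi_i.
\end{equation}

(d) \emph{The upper bound.} By (\ref{low}) and (\ref{upp}),
\[
\delta\sum_i\xi_i^2(V_i-\theta)^+\le2\sum_{i:V_i>\theta}\xi_i\quad\text{for all }\theta>0.
\]
Integration over $\theta$ gives $\delta\sum_i(\xi_iV_i)^2\le4\sum_i\xi_iV_i$. By the Cauchy--Schwarz inequality, $\sum_i\xi_iV_i\le4n/\delta$, and (\ref{track}) follows.

Theorem \ref{thm1}(i), with $\Q=\mathbb R$ and parameter $\min\{\delta,\frac14\}$, shows that the samples of $z$ converge exponentially to $\alpha$. By (\ref{nu}), so do the $z_i(t)$. This proves the convergence statement.

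(e) \emph{The lower bound.} Take $\Q=\mathbb Z$, so that $\delta_u=\frac12$, and the cycle from Theorem \ref{thm2}. The integer $b=\lceil\frac1{2\delta}\rceil-1$ satisfies $\frac1{4\delta}\le b<\frac1{2\delta}$. Choose $\zeta\in(\delta,\frac1{2b})$, let all agents trigger at $k$ and $k+\zeta$ for $k=0,1,\dots$, and let $x_i(0)=b\min\{i,n-i\}$.

Neighboring states differ by at most $b$. During $[0,\zeta]$ each agent therefore moves by less than $\frac12$, and the trigger at $\zeta$ changes no value. Hence $x_i(1)=x_{i-1}(0)$, and the argument repeats. For every $k$,
\[
d(x(k))=b\lfloor n/2\rfloor\ge(n-1)\delta_u/(4\delta).
\]
\end{proof}

\section{EXAMPLES}\label{sec5}

The following two trajectories are exact, so no numerical simulation is involved.

The seven-agent simulation in \cite{YWJ} uses rounding with $\delta_u=0.5$ and $\delta=0.25$, and it shows a constant below $2$. Keep these parameters, but take the directed $7$-cycle with
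\[
x(0)=(0,1,2,3,3,2,1)^\top.
\]
The rule of \cite{YWJ} allows the inter-event times $0.4,0.6,0.4,\dots$. With them the initial vector rotates forever, and $d(x(k))=6\delta_u$ at all integer times. Rule (\ref{rule}) forbids this schedule, since an agent with relative error $0.4$ may wait at most $0.35$. Here $\alpha=12/7$. Under every schedule that obeys (\ref{rule}), eventually only values in $\{1,2\}$ are sent and $d(x(t))\le2\delta_u$.

The second example shows that short intervals do not help if only (\ref{bdd}) is assumed. Given $\bar h>0$, choose a finite set $E\subset(0,1)$ that cuts $[0,1]$ into pieces shorter than $\bar h$ and satisfies $E\cap(1-E)=\emptyset$. Modify rounding to $\mathbb Z$ by setting $q(k\pm a)=k$ for $k\in\mathbb Z$ and $a\in E$. This is well defined, and (\ref{bdd}) holds with $\delta_u=1$. On the directed $n$-cycle, with triggers at all $k$ and $k+a$, the vector $x_i(0)=\min\{i,n-i\}$ again rotates forever. Hence no upper limit chosen independently of $q$ gives a constant independent of $n$ for the whole class (\ref{bdd}).

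\section{CONCLUSIONS}\label{sec6}

For uniform rounding on a fixed digraph with a spanning tree, subtracting the relative rounding error from the permitted inter-event time reduces the consensus error to one quantization step. This bound is optimal, and the boundary $1-\eps$ is exact among the rules (\ref{ruleF}). Without the correction, the worst-case constant is of order $n/\delta$. The time scale $T_*$ is explicit but has not been optimized. Its sharp order, switching topologies and quantized sensing are not treated here.

\end{document}
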